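# Optimal Regret Bounds for Label Probability Estimation with Probabilistic Label Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In extreme multi-label classification, each instance has a few relevant labels out of a very large number $m$. Probabilistic label trees (PLTs) estimate label probabilities by multiplying the outputs of node classifiers along the paths of a tree. The bound of Jasinska-Kobus et al. (2020) on the resulting $L_1$ error contains a term of order $m\sqrt\rho$, where $\rho$ is the total regret of the node classifiers. For the logistic loss, we first replace it by a bound whose leading term is exact, including the constant, for every tree and distribution. Next, we determine the smallest worst-case error that any prediction method can achieve with at most $k\ge2$ labels per instance. On every tree it is $\Theta(k\min\{1,\sqrt{\sigma_k\rho}\})$, where $\sigma_k\le1+\log_2(m/k)$ is a Horton–Strahler number. The standard product rule does not attain this rate. We attain it with a new search procedure that needs no retraining and finds all labels above a fixed threshold with $O(k\log m)$ classifier calls on balanced trees. The procedure also improves the bound for general strongly proper composite losses. Finally, we show that it has the optimal regret for the micro F-measure, which depends neither on $m$ nor on the tree.

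## 1 Introduction

Document tagging, advertising and recommendation often require choosing a handful of labels out of millions. Evaluating one model per label is then too expensive. Label trees avoid this by placing the labels in the leaves of a tree and exploring only its promising branches. Hierarchical softmax (Morin and Bengio, 2005) and conditional probability trees (Beygelzimer et al., 2009) do so for multi-class problems. *Probabilistic label trees* (PLTs; Jasinska et al., 2016) do so for multi-label problems.

The statistical justification of PLTs is a regret bound. Let $\eta_j(x)$ be the conditional probability of label $j$ and $\hat\eta_j(x)$ its PLT estimate. Let $\rho_v$ be the regret of the classifier in node $v$, multiplied by the probability that an example is used to train it. Jasinska-Kobus et al. (2020, Theorem 3), extending Wydmuch et al. (2018), prove for any $\lambda$-strongly proper composite loss and weights $W_j\ge0$ that

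$$\sum_{j=1}^m W_j\,\mathbb E|\eta_j(x)-\hat\eta_j(x)|\le\sqrt{2/\lambda}\,\sum_v W_v\sqrt{\rho_v},\tag{1}$$

where $W_v$ is the total weight of the labels below $v$. Their guarantees for the other performance metrics are derived from (1).

For unit weights the coefficient of the root in (1) is of order $m$, although the vector being estimated has total mass at most $k$ when there are at most $k$ labels per instance. The bound is therefore informative only if the regret of the root is $O(k^2/m^2)$. In this paper, we determine how much of this dependence on $m$ comes from the analysis, how much from the prediction method, and how much is unavoidable.

### 1.1 Main contribution

The table gives the orders of the bounds for the logistic loss and $\rho=\sum_v\rho_v$. Here $\bar k$ is the average number of labels, and truncation at the trivial bounds is omitted. The last two rows are matched by lower bounds on every tree (Theorems 4 and 6).

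| | $L_1$ error | micro-$F_1$ regret |
|---|---|---|
| Jasinska-Kobus et al. (2020), all regret in the root | $m\sqrt\rho$ | $m\sqrt\rho/\bar k$ |
| Standard prediction, this paper | $k\sqrt{\sigma_k\rho}+m\rho$ | $\sqrt{k\rho/\bar k}+m\rho/\bar k$ |
| Capped search, optimal among all methods | $k\sqrt{\sigma_k\rho}$ | $\sqrt{k\rho/\bar k}$ |

#### 1.1.1 The exact leading term

For the unmodified PLT, we replace the coefficients in (1) by variance terms, at the price of a remainder linear in the regrets (Theorem 2). The new coefficients are exact in all nodes simultaneously. In particular, for every distribution the $L_1$ error is at most $\sqrt{8(1+\log_2m)\,\mathbb E\|y\|_1^2\,\rho}+2m\rho$.

The closest earlier result besides (1) is that of Prabhu et al. (2020), who bound the Kullback–Leibler divergence of one label by the divergences along its path. Summing their inequality over the labels gives an $L_1$ error of $O(\sqrt{m\bar k\rho}+m\rho)$, with a leading term still polynomial in $m$. We use their inequality for our remainder. Variance-dependent bounds of a similar form are known for imitation learning with the logarithmic loss (Foster et al., 2024).

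#### 1.1.2 Optimal prediction

The term $m\rho$ is necessary for standard prediction, and no post-processing of the label scores removes the dependence on $m$. We introduce *capped search*, which stops expanding a subtree once it holds too much estimated probability relative to its root. Its error is optimal up to a universal constant (Theorems 3 and 4).

Its cost is bounded for arbitrary node classifiers. The cost bounds of Busa-Fekete et al. (2019) and Jasinska-Kobus et al. (2020) depend on the errors or on the sum of the estimates. Beam search has bounded cost, but can suffer regret even with exact node classifiers (Zhuo et al., 2020). One step of our analysis is the weighted Hardy inequality on trees of Arcozzi, Rochberg and Sawyer (2002, 2008).

#### 1.1.3 Other losses and metrics

For any strongly proper composite loss, capped search replaces $W_v$ in (1) by a constant times the sum of the $k$ largest weights below $v$ (Theorem 5). All our bounds transfer to generalized performance metrics through the reduction of Kotłowski and Dembczyński (2017). For the F-measure we prove a stronger result (Theorem 6). Mohri and Zhong (2026) give consistency bounds for such metrics under different surrogates, whose evaluation takes time linear in $m$.

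### 1.2 Organization of the paper

Section 2 states the problem. Section 3 describes PLTs and capped search. Section 4 presents the statistical results, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Problem statement

Let $(x,y)$ be drawn from a distribution on $\mathcal X\times\{0,1\}^m$, and let $\eta_j(x)=\mathbf P(y_j=1\mid x)$. We usually omit the argument $x$. For estimates $g=(g_1,\dots,g_m)$ and weights $W_j\ge0$, define

$$\mathrm{err}_W(g)=\sum_{j=1}^mW_j\,\mathbb E|\eta_j-g_j|,$$

and write $\mathrm{err}(g)$ for unit weights. For an integer $1\le k\le m$, put

$$\bar k=\mathbb E\|y\|_1,\qquad t_k=\mathbb E(\|y\|_1-k)_+ .$$

The distribution is *$k$-sparse* if $t_k=0$. Sparsity is assumed only where we say so.

## 3 Probabilistic label trees (PLTs)

Let $T$ be a rooted tree whose leaves are the labels. We write $\mathrm{pa}(v)$ for the parent of $v$ and $\mathrm{Path}(v)$ for the set of nodes from the root to $v$. The relation $u\preceq v$ means $v\in\mathrm{Path}(u)$. Let $L_v$ be the set of labels $j\preceq v$, and put

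$$W_v=\sum_{j\in L_v}W_j,\qquad k_v=\min\{k,|L_v|\}.$$

The depth of $T$, counted in edges, is $\mathrm{depth}_T$, and the largest number of children is $\deg_T$. A *rooted subtree* $S$ is a set of nodes closed under taking parents. Its *tips*, denoted by $\partial S$, are its nodes with no child in $S$.

Let $z_v=\max_{j\in L_v}y_j$ and $p_v=\mathbf P(z_v=1\mid z_{\mathrm{pa}(v)}=1,x)$. By the chain rule,

$$\eta_v:=\mathbf P(z_v=1\mid x)=\prod_{u\in\mathrm{Path}(v)}p_u .$$

At the parent of the root, $z$ and all path products equal 1 by convention.

The *Horton–Strahler order* (Strahler, 1957) of a tip is 1. The order of any other node is the largest order of its children, increased by one if at least two children attain it. We denote by $\sigma_k$ the order of the root in the rooted subtree $T_k=\{v:|L_v|\ge k\}$. This subtree has at least $2^{\sigma_k-1}$ tips, so

$$k\sigma_k\le k\,2^{\sigma_k-1}\le m.\tag{2}$$

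### 3.1 Training

The classifier in node $v$ is trained on examples with $z_{\mathrm{pa}(v)}=1$ and returns an estimate $q_v\in[0,1]$ of $p_v$. Let $\mathrm{reg}_v(x)$ be its conditional regret under the training loss, and define

$$P_v=\mathbf P(z_{\mathrm{pa}(v)}=1),\qquad \mathrm{reg}_v=\mathbb E[\mathrm{reg}_v(x)\mid z_{\mathrm{pa}(v)}=1],\qquad \rho_v=P_v\,\mathrm{reg}_v=\mathbb E[\eta_{\mathrm{pa}(v)}\mathrm{reg}_v(x)].$$

The total regret $\rho=\sum_v\rho_v$ is the excess risk of the whole training objective. We assume it is finite.

A $\lambda$-strongly proper composite loss satisfies $\mathrm{reg}_v(x)\ge\frac\lambda2(p_v-q_v)^2$ (Agarwal, 2014). For the logistic loss, $\lambda=4$ and $\mathrm{reg}_v(x)$ is the binary divergence $\mathrm{KL}(p_v\|q_v)$. With $a=\min\{p,q\}$ and $b=\max\{p,q\}$,

$$\mathrm{KL}(p\|q)=\int_a^b\frac{|\theta-p|}{\theta(1-\theta)}\,d\theta,\qquad\text{and hence}\qquad(b-a)^2\le2b(1-a)\,\mathrm{KL}(p\|q).\tag{3}$$

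### 3.2 Prediction

A *decoder* maps $x$ and the node estimates $(q_v)_v$ to a vector in $[0,1]^m$. It may depend on $T$, $k$, the weights and the regret level, but not otherwise on the distribution. The standard decoder is the *product rule*, $\hat\eta_v=\prod_{u\in\mathrm{Path}(v)}q_u$.

A simple example shows its weakness. Let $y=0$ surely, let the root return $\varepsilon$, and let all other nodes return 1. Those nodes are never trained, so $\rho\approx\varepsilon$ for the logistic loss. The error, however, is $m\varepsilon$.

To detect such subtrees, we grow a rooted subtree $S$ by uniform-cost search and maintain the *load* of each $v\in S$:

$$M_v=\sum_{u\in\partial S,\;u\preceq v}\hat\eta_u .$$

**Algorithm 1.** CappedSearch$(T,k,\tau,x)$

1. Set $S=\emptyset$. Insert the root into a priority queue, in which node $u$ has key $\hat\eta_u$.
2. While the queue contains a key greater than $\tau$, pop the node $u$ with the largest key, breaking ties in a fixed order.
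   - If $\mathrm{Path}(u)$ contains a frozen node, discard $u$ and go to the next iteration.
   - Add $u$ to $S$. If $u$ is a label, output $(u,\hat\eta_u)$. Otherwise evaluate its children and insert them into the queue.
   - For each $v\in\mathrm{Path}(u)$, update $M_v$, and *freeze* $v$ if $M_v\ge3k\hat\eta_v$.

Let $S^*$ be the final set $S$ for $\tau=0$. The *capped decoder* is given by $\tilde\eta_j=\hat\eta_j$ for $j\in S^*$ and $\tilde\eta_j=0$ otherwise. No node is frozen if $k=m$, or if the distribution is $k$-sparse and the classifiers are exact.

### 3.3 Computational complexity

**Theorem 1.** *For any node classifiers and $\tau>0$, Algorithm 1 outputs exactly the labels with $\tilde\eta_j>\tau$. It makes at most $1+\lfloor4k/\tau\rfloor\cdot\mathrm{depth}_T\cdot\deg_T$ classifier calls.*

*Proof.* The popped keys are non-increasing, so the run with threshold $\tau$ is the initial part of the run with threshold 0. This gives the first claim.

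When $v$ enters $S$, its load is $\hat\eta_v$. A later insertion below $v$ happens only if $M_v<3k\hat\eta_v$, and raises $M_v$ by at most $\hat\eta_v$. There are also at most $|L_v|$ tips below $v$. Thus at all times

$$M_v\le4k_v\hat\eta_v.\tag{4}$$

Each tip has key greater than $\tau$, so (4) at the root gives $|\partial S|\le4k/\tau$. Every expanded node lies on the path of a tip, and each such path contains at most $\mathrm{depth}_T$ expanded nodes. ∎

## 4 Statistical analysis of PLTs

We first analyze the $L_1$ error under the logistic loss. We then turn to general losses, to performance metrics, and to the multi-class case.

### 4.1 $L_1$ estimation error

Throughout this subsection the loss is logistic. Define

$$n_v=\mathbb E\Big[\sum_{j\in L_v}W_jy_j\,\Big|\,z_v=1,x\Big],\qquad \mathcal V_v=\mathbb E\big[\eta_{\mathrm{pa}(v)}\,p_v(1-p_v)\,n_v^2\big],$$

with $n_v=0$ if $\eta_v=0$. These quantities do not depend on the classifiers.

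**Theorem 2.** *For any tree, distribution, weights $W_j\ge0$ and node classifiers,*

$$\mathrm{err}_W(\hat\eta)\le\sum_v\sqrt{2\mathcal V_v\rho_v}+2\sum_vW_v\rho_v .$$

*The first sum is exact in the following sense. Fix the tree, the distribution, the weights and numbers $c_v\ge0$. As $\varepsilon\to0$, the supremum of $\mathrm{err}_W(\hat\eta)$ over classifiers with $\rho_v\le\varepsilon c_v$ for all $v$ equals $\sum_v\sqrt{2\mathcal V_v\varepsilon c_v}+O(\varepsilon)$.*

Since $\mathcal V_v\le P_vW_v^2/4$, the leading term never exceeds the right-hand side of (1). It is much smaller when instances have few labels.

**Proposition 1.** *For any distribution, $\sum_v\mathcal V_v\le4\sigma_1\,\mathbb E\big(\sum_jW_jy_j\big)^2$. For a $k$-sparse distribution and $W_j\le1$, also $\sum_v\mathcal V_v\le6\sigma_kk\bar k$.*

By the Cauchy–Schwarz inequality, every PLT therefore satisfies

$$\mathrm{err}(\hat\eta)\le\sqrt{8\sigma_1\,\mathbb E\|y\|_1^2\,\rho}+2m\rho .$$

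The capped decoder keeps the leading term and removes $m$ from the remainder.

**Theorem 3.** *For any tree, distribution, $k$, weights $W_j\in[0,1]$ and node classifiers,*

$$\mathrm{err}_W(\tilde\eta)\le\sum_v\sqrt{2\mathcal V_v\rho_v}+448\,k\sigma_k\,\rho+4t_k .$$

We next show that no decoder is substantially better. For a decoder $g$, let $\mathcal E(g,r)$ be the supremum of $\mathrm{err}(g)$ over $k$-sparse distributions and node classifiers with $\rho\le r$.

**Theorem 4.** *Let $T$ be any tree, $2\le k\le m$, $r>0$, and $\Phi=k\min\{1,\sqrt{\sigma_kr}\}$.*

1. *Every decoder satisfies $\mathcal E(g,r)\ge\Phi/24$, and the capped decoder satisfies $\mathcal E(\tilde\eta,r)\le51\,\Phi$.*
2. *The product rule satisfies $\mathcal E(\hat\eta,r)=\Theta(\Phi+m\min\{1,r\})$, with universal constants.*
3. *Every decoder that uses the node estimates only through the label scores $(\hat\eta_j)_j$ satisfies $\mathcal E(g,r)\ge\frac12\min\{k,m(1-e^{-r})\}$.*

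To guarantee an error of $\varepsilon k$, bound (1) requires $\rho=O(\varepsilon^2k^2/m^2)$. With capped search, $\rho$ of order $\varepsilon^2/\sigma_k$ suffices. Part 3 shows that rescaling, recalibrating or truncating the final scores cannot achieve this. The proofs are in Appendix B.

### 4.2 Strongly proper composite losses

To cover weights $W_j\in(0,1]$, let $W_v^{(k)}$ be the sum of the $k_v$ largest weights in $L_v$, and let $w_v=\max_{j\in L_v}W_j$. The *weighted capped decoder* $\tilde\eta^W$ uses the load $\sum_{u\in\partial S,\,u\preceq v}w_u\hat\eta_u$ and freezes $v$ when it reaches $3W_v^{(k)}\hat\eta_v$. For unit weights $W_v^{(k)}=k_v$ and $\tilde\eta^W=\tilde\eta$, since neither rule can freeze a node with $|L_v|<k$.

**Theorem 5.** *For any tree, distribution, $k$, weights $W_j\in(0,1]$ and $\lambda$-strongly proper composite loss,*

$$\mathrm{err}_W(\tilde\eta^W)\le8\sqrt{2/\lambda}\,\sum_vW_v^{(k)}P_v\sqrt{\mathrm{reg}_v}+4t_k .$$

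*Conversely, let the loss be logistic or squared, $k\ge2$ and $r,P\in(0,1]$. Let $v$ have a sibling, or let it be the root and $P=1$. For every decoder $g$ there are a $k$-sparse distribution with $P_v=P$ and classifiers with $\mathrm{reg}_v\le r$ and zero regret elsewhere, such that $\mathrm{err}_W(g)\ge W_v^{(k)}P\sqrt r/8$.*

The coefficient of $\sqrt{\mathrm{reg}_v}$ thus drops from order $W_v\sqrt{P_v}$ in (1) to the optimal order $W_v^{(k)}P_v$. For example, take unit weights, a $k$-sparse distribution and $\mathrm{reg}_v=\varepsilon$ in all nodes. Since $\sum_vP_v\le1+k\cdot\mathrm{depth}_T\cdot\deg_T$, the error on a balanced binary tree is $O(k^2\log m\cdot\sqrt{\varepsilon/\lambda})$. The right-hand side of (1) exceeds $m\sqrt{\varepsilon/\lambda}$. The proof is in Appendix C.

### 4.3 Generalized classification performance metrics

Consider a metric $\Psi=(\alpha_0+\alpha_1\mathrm{FP}+\alpha_2\mathrm{FN})/(\beta_0+\beta_1\mathrm{FP}+\beta_2\mathrm{FN})$ that is non-increasing in the false positive and false negative probabilities and has denominator at least $\gamma>0$. For any estimates $g$, optimally tuned thresholds give macro-averaged regret at most $\mathrm{err}_C(g)/m$. Here $C_j=(\Psi_j^*(\beta_1+\beta_2)-\alpha_1-\alpha_2)/\gamma$, and $\Psi_j^*$ is the optimal value for label $j$. The same holds for micro-averaging, with one threshold and the optimal micro-averaged value (Kotłowski and Dembczyński, 2017; Jasinska-Kobus et al., 2020, Appendix D). After rescaling the weights, Theorems 2, 3 and 5 therefore apply to all these metrics.

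For the F-measure we can also remove the dependence on the tree. The reason is that the squared error of the capped decoder is linear in $\rho$.

**Proposition 2.** *For any tree, distribution and $k$, we have $\sum_j\mathbb E(\eta_j-\tilde\eta_j)^2\le Q$, where $Q=24k\rho+8t_k$ for the logistic loss. For any $\lambda$-strongly proper composite loss, one can take $Q=24k(\mathrm{depth}_T+1)\rho/\lambda+8t_k$.*

Let $\pi_j=\mathbf P(y_j=1)$. For $h:\mathcal X\to\{0,1\}^m$, put

$$F_{\rm micro}(h)=\frac{2\sum_j\mathbb E[\eta_jh_j]}{\bar k+\sum_j\mathbb Eh_j},\qquad F_{\rm macro}(h)=\frac1m\sum_j\frac{2\,\mathbb E[\eta_jh_j]}{\pi_j+\mathbb Eh_j},$$

assuming $\bar k>0$ and $\min_j\pi_j>0$, respectively. Let $\mathrm{reg}_{\rm micro}(g)$ be the gap between the optimal value and the best value obtained by applying a common threshold to $g$. Define $\mathrm{reg}_{\rm macro}(g)$ in the same way, with one threshold per label.

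**Theorem 6.** *With $Q$ as in Proposition 2,*

$$\mathrm{reg}_{\rm micro}(\tilde\eta)\le\sqrt{2Q/\bar k},\qquad\mathrm{reg}_{\rm macro}(\tilde\eta)\le\frac1m\sqrt{2Q\sum\nolimits_j1/\pi_j}.$$

*For the logistic loss and $k$-sparse distributions,*

$$\mathrm{reg}_{\rm micro}(\tilde\eta)\le7\sqrt{k\rho/\bar k},\qquad\mathrm{reg}_{\rm micro}(\hat\eta)\le2\sqrt{k\rho/\bar k}+4m\rho/\bar k.$$

*Both bounds are tight on every tree. Among $k$-sparse problems with a given $\bar k\le k/3$ and $\rho\le r$, every decoder has worst-case regret at least $\frac1{12}\min\{1,\sqrt{kr/\bar k}\}$, and the product rule at least $\frac16\min\{1,mr/\bar k\}$.*

The proof, given in Appendix D, uses a threshold of at least $F^*/4$, where $F^*$ is the optimal micro F-measure. By Theorem 1, the optimal rate is achieved with $O(k\cdot\mathrm{depth}_T\cdot\deg_T/F^*)$ classifier calls.

### 4.4 Relation to hierarchical softmax

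The Horton–Strahler number in Theorem 4 is specific to multi-label problems. For multi-class data, set the root estimate to 1 and normalize each group of siblings to sum to 1, as in hierarchical softmax. We have $\mathrm{KL}(p\|q)\ge p\ln(p/q)-p+q$ and $\ln s\le s-1$. Hence the divergence between the true and the normalized distribution over a group is at most the sum of its binary divergences. The chain rule and Pinsker's inequality, as in Dembczyński et al. (2016), then bound the $L_1$ error by $\sqrt{2\rho}$ on any tree. By Theorem 4, no tree-independent bound of this form exists once two labels per instance are allowed.

## 5 Summary

For the logistic loss, we found the exact leading term of the estimation error of PLTs. We also found the worst-case $L_1$ error and micro-$F_1$ regret on every tree, both for the product rule and for the best decoder. Capped search attains the best rates without retraining.

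For other strongly proper losses, our lower bound concerns each node separately, and the optimal rate in terms of the total regret remains open. We have not optimized the numerical constants or evaluated capped search empirically.

## A Auxiliary results

### A.1 Two products on a tree

Let $S$ be a rooted subtree of $T$. For $v\in S$, let $0\le a_v\le b_v\le1$ with $b_v>0$, and let $A_v$ and $B_v$ be the path products of $a$ and $b$. Put

$$\delta_v=b_v-a_v,\qquad\phi_v=1-A_v/B_v,\qquad\xi_v=\phi_v-\phi_{\mathrm{pa}(v)}=A_{\mathrm{pa}(v)}\delta_v/B_v .$$

Give each tip $u$ a mass $\mu_u\ge0$, and let $\mu_v$ be the total mass of the tips $u\preceq v$. Since $\phi_u=\sum_{v\in\mathrm{Path}(u)}\xi_v$,

$$\sum_{u\in\partial S}\mu_u\phi_u=\sum_{v\in S}\xi_v\mu_v.\tag{5}$$

We call the masses *$K$-bounded* if $\mu_v\le Kk_vB_v$ for all $v\in S$. All sums in this subsection are over nodes of $S$.

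**Lemma 1.** *If the masses are $K$-bounded, then for each $v\in S$,*

$$\sum_{u\preceq v}\Big(\frac1{B_u}-\frac1{B_{\mathrm{pa}(u)}}\Big)\mu_u^2\le6Kk\sigma_k\,\mu_v .$$

*Proof.* We partition the nodes $u\preceq v$ into downward chains. A node $u\ne v$ continues the chain of its parent in two cases:

- both nodes lie in $T_k$ and have the same order there;
- both lie outside $T_k$ and $|L_u|>|L_{\mathrm{pa}(u)}|/2$.

Every other node, including $v$, is the *head* of a chain. At most one child of a node continues its chain.

On a chain with head $h$ we have $\mu_u\le\min\{\mu_h,Kk_hB_u\}$. The intervals $(1/B_{\mathrm{pa}(u)},1/B_u)$ are disjoint, and $B_u\le1/\theta$ for $\theta$ in the interval of $u$. The chain therefore contributes at most

$$\int_0^\infty\min\{\mu_h,Kk_h/\theta\}^2\,d\theta=2Kk_h\mu_h .$$

A path from $v$ to a tip contains at most $\sigma_k$ heads in $T_k$, since their orders strictly decrease. Its heads outside $T_k$ have $|L_h|<k$, and this size at least halves from one head to the next. The sum of $k_h$ over the heads on the path is thus at most $(\sigma_k+2)k\le3k\sigma_k$. Hence $\sum_hk_h\mu_h\le3k\sigma_k\mu_v$. ∎

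**Lemma 2.** *If the masses are $K$-bounded, then*

$$\text{(a)}\quad\sum_{u\in\partial S}\mu_uB_u\phi_u^2\le Kk(\mathrm{depth}_T+1)\sum_vA_{\mathrm{pa}(v)}\delta_v^2 .$$

*If, in addition, $\delta_v^2\le2b_v(1-a_v)\kappa_v$ with $\kappa_v\ge0$, and $R=\sum_vA_{\mathrm{pa}(v)}\kappa_v$, then*

$$\text{(b)}\quad\sum_{u\in\partial S}\mu_uB_u\phi_u^2\le2KkR,\qquad\qquad\text{(c)}\quad\sum_{u\in\partial S}\mu_u\phi_u^2\le56Kk\sigma_kR .$$

*Proof.* Suppose $\delta_v^2\le c_ve_v$ with $c_v,e_v\ge0$. By Cauchy–Schwarz, and since $B_u\le B_v$ for $v\in\mathrm{Path}(u)$,

$$B_u\phi_u^2\le\Big(\sum_{v\in\mathrm{Path}(u)}A_{\mathrm{pa}(v)}c_v\Big)\Big(\sum_{v\in\mathrm{Path}(u)}\frac{A_{\mathrm{pa}(v)}e_v}{B_v}\Big).$$

For $(c_v,e_v)=(1,\delta_v^2)$, the first factor is at most $\mathrm{depth}_T+1$. For $(c_v,e_v)=(1-a_v,2\kappa_v)$, it telescopes to $1-A_u\le1$. Multiplying by $\mu_u$, summing, and using $\mu_v/B_v\le Kk$ proves (a) and (b).

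For (c), put $\omega_v=A_{\mathrm{pa}(v)}(1-a_v)/(B_{\mathrm{pa}(v)}B_v)$, so that $\xi_v^2\le2\omega_vA_{\mathrm{pa}(v)}\kappa_v$. Writing $1-a_v=(1-b_v)+\delta_v$ gives

$$\omega_v\le\frac1{B_v}-\frac1{B_{\mathrm{pa}(v)}}+\frac{\xi_v}{B_v}.$$

The $\xi_u$ sum to at most 1 along any path, so $\sum_{u\preceq v}\xi_u\mu_u^2/B_u\le Kk\sum_{u\preceq v}\xi_u\mu_u\le Kk\mu_v$. Together with Lemma 1, this gives

$$\sum_{u\preceq v}\omega_u\mu_u^2\le\Gamma\mu_v,\qquad\Gamma=7Kk\sigma_k .\tag{6}$$

This is the tree condition of Arcozzi et al. (2002, 2008), and we finish with their maximal function argument. Ignore nodes of zero mass. Let $\bar\phi_v$ be the $\mu$-average of $\phi$ over the tips below $v$, and let $\phi_u^*=\max_{v\in\mathrm{Path}(u)}\bar\phi_v$ for a tip $u$. Applying (6) to the topmost nodes with $\bar\phi_v>\theta$ gives

$$\sum_{v:\,\bar\phi_v>\theta}\omega_v\mu_v^2\le\Gamma\sum_{u\in\partial S:\,\phi_u^*>\theta}\mu_u.$$

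Let $J=\sum_{u\in\partial S}\mu_u\phi_u^2$. Integration against $2\theta\,d\theta$ and Doob's $L_2$ maximal inequality yield $\sum_v\omega_v\mu_v^2\bar\phi_v^2\le4\Gamma J$. By Cauchy–Schwarz,

$$J=\sum_v\xi_v\mu_v\bar\phi_v\le\sqrt{2R}\,\sqrt{4\Gamma J},$$

so $J\le8\Gamma R$. ∎

### A.2 Notation for a fixed instance

Fix $x$. If $\eta_{\mathrm{pa}(v)}=0$, set $p_v=q_v$. From now on, $a_v=\min\{p_v,q_v\}$, so $A_v\le\min\{\eta_v,\hat\eta_v\}$. Let $\delta_v=|p_v-q_v|$, and for the logistic loss let $\kappa_v=\mathrm{KL}(p_v\|q_v)$. Put

$$V^-=\{v:q_v<p_v\},\qquad V^+=\{v:q_v>p_v\},\qquad R^\pm=\sum_{v\in V^\pm}\eta_{\mathrm{pa}(v)}\kappa_v,$$

so that $\mathbb E[R^-+R^+]=\rho$. Define $\hat\phi_v=1-A_v/\hat\eta_v$ and $\chi_v=\hat\eta_v\hat\phi_v^2$, both zero if $\hat\eta_v=0$. Then

$$\hat\eta_v-A_v=A_v\hat\phi_v+\chi_v,\qquad\chi_v\ge\hat\eta_v-2A_v.\tag{7}$$

For $u\preceq v$, we have $A_u=0$ if $\eta_v=0$, and otherwise

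$$A_u\le A_v\,\eta_u/\eta_v.\tag{8}$$

We use Section A.1 in three settings:

- **(U)** $S=\{v:\eta_v>0\}$ and $b=p$. All tips are labels.
- **(O)** $S=\{v:\hat\eta_v>0\}$ and $b=q$. Tips that are not labels get mass zero.
- **(C)** $S=S^*$, $b=q$ and $\mu_u=\hat\eta_u$ on the tips. These masses are 4-bounded by (4).

Only nodes of $V^-$ contribute in (U), and only nodes of $V^+$ in (O) and (C). By (3), parts (b) and (c) of Lemma 2 apply with $R\le R^-$ and $R\le R^+$, respectively.

Let $y'$ keep the first $k$ positive labels of $y$. Put $\eta'_j=\mathbb E[y'_j\mid x]$ and $t=\mathbb E[(\|y\|_1-k)_+\mid x]$. Then $\sum_j(\eta_j-\eta'_j)=t$, and the masses $\eta'_j$ are 1-bounded in (U). For $W_j\le1$, identity (5) in (U) with masses $W_j\eta_j'$ gives

$$\sum_jW_j(\eta_j-A_j)\le t+\sum_{v\in V^-}\eta_{\mathrm{pa}(v)}\,\delta_v\min\{n_v,W_v^{(k)}\}.\tag{9}$$

### A.3 Labels dropped by the search

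Let $\mathcal D$ be the set of labels outside $S^*$ with $\hat\eta_j>0$. By the triangle inequality,

$$\sum_jW_j|\eta_j-\tilde\eta_j|\le\sum_jW_j(\eta_j-A_j)+\sum_{j\in S^*}W_j(\hat\eta_j-A_j)+\sum_{j\in\mathcal D}W_jA_j .\tag{10}$$

The next lemma charges the last sum to the overestimation that caused the freezing.

**Lemma 3.** *For every $\theta\ge0$,*

$$\sum_{j\in\mathcal D:\,\hat\eta_j>\theta}A_j\le\sum_{u\in\partial S^*:\,\hat\eta_u>\theta}\chi_u+3t .$$

*Proof.* Let $N_v=\sum_{j\in L_v}y_j$ and $t(v)=\mathbb E[(N_v-k)_+\mid x]$. Any set $U$ of pairwise incomparable nodes $u\preceq v$ satisfies $\sum_{u\in U}z_u\le kz_v+(N_v-k)_+$. Taking conditional expectations and using (8),

$$\sum_{u\in U}A_u\le k\hat\eta_v+t(v).\tag{11}$$

Let $Z$ consist of the topmost nodes among those frozen while keys greater than $\theta$ are processed. Their subtrees are disjoint, so $\sum_{v\in Z}t(v)\le t$. If $j\in\mathcal D$ and $\hat\eta_j>\theta$, the first node of $\mathrm{Path}(j)$ outside $S^*$ was discarded during this phase. Hence $j$ lies below a node of $Z$.

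Nothing is added below $v\in Z$ after it is frozen. The tips of $S^*$ below $v$ therefore have keys greater than $\theta$, with sum at least $3k\hat\eta_v$. By (7) and (11), the sum of $\chi_u$ over these tips is at least $k\hat\eta_v-2t(v)$. By (11) again, $\sum_{j\in L_v}A_j\le k\hat\eta_v+t(v)$. Comparing the two bounds and summing over $Z$ completes the proof. ∎

## B Proofs of the results from Section 4.1

**Proof of Theorem 2.** Put $\Lambda_v=\eta_{\mathrm{pa}(v)}n_v\sqrt{2p_v(1-p_v)\kappa_v}$. By Cauchy–Schwarz, $\mathbb E\Lambda_v\le\sqrt{2\mathcal V_v\rho_v}$. By (7),

$$|\eta_j-\hat\eta_j|\le(\eta_j-A_j)+A_j\hat\phi_j+\chi_j .$$

We bound the three terms in turn.

For $v\in V^-$, inequality (3) gives $\delta_v^2\le2p_v(1-p_v)\kappa_v+2\kappa_v\delta_v$, so

$$\delta_v\le\sqrt{2p_v(1-p_v)\kappa_v}+2\kappa_v.\tag{12}$$

In (U) with masses $W_j\eta_j$, we have $\mu_v=\eta_vn_v$. Since $n_v\le W_v$, identity (5) gives

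$$\sum_jW_j(\eta_j-A_j)=\sum_{v\in V^-}A_{\mathrm{pa}(v)}\delta_vn_v\le\sum_{v\in V^-}\big(\Lambda_v+2W_v\eta_{\mathrm{pa}(v)}\kappa_v\big).\tag{13}$$

In (O) with masses $W_jA_j$, we have $\mu_v\le A_vn_v$ by (8). For $v\in V^+$ we have $A_v/\hat\eta_v\le p_v/q_v\le\sqrt{p_v/q_v}$, and $\delta_v\le\sqrt{2q_v(1-p_v)\kappa_v}$ by (3). Hence, by (5),

$$\sum_jW_jA_j\hat\phi_j\le\sum_{v\in V^+}\eta_{\mathrm{pa}(v)}\delta_vn_v\sqrt{p_v/q_v}\le\sum_{v\in V^+}\Lambda_v.\tag{14}$$

The chain rule and data processing give $\mathrm{KL}(\alpha a\|\beta b)\le\mathrm{KL}(\alpha\|\beta)+\alpha\,\mathrm{KL}(a\|b)$. Iterating along a path, as in Prabhu et al. (2020), and using (3),

$$\chi_j\le2\,\mathrm{KL}(A_j\|\hat\eta_j)\le2\sum_{v\in\mathrm{Path}(j)\cap V^+}\eta_{\mathrm{pa}(v)}\kappa_v.\tag{15}$$

Adding (13), (14) and the weighted sum of (15), and taking expectations, proves the upper bound.

For exactness, let $\beta_v=\sqrt{2\varepsilon c_v/\mathcal V_v}$, with $\beta_v=0$ if $\mathcal V_v=0$. Let $h=\max_v\beta_vW_v=O(\sqrt\varepsilon)$, take $\varepsilon$ so small that $h<1$, and set

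$$q_v=p_v-(1-h)\,\beta_vn_v\,p_v(1-p_v).$$

Then $(1-h)p_v\le q_v\le p_v$, so the denominator in the integral (3) is at least $(1-h)p_v(1-p_v)$. This gives $\kappa_v\le\beta_v^2n_v^2p_v(1-p_v)/2$ and $\rho_v\le\varepsilon c_v$. As $A=\hat\eta$, the equality in (13) shows that

$$\mathrm{err}_W(\hat\eta)\ge(1-h)^{\mathrm{depth}_T+1}\sum_v\beta_v\mathcal V_v=\sum_v\sqrt{2\mathcal V_v\varepsilon c_v}-O(\varepsilon).\qquad∎$$

**Proof of Proposition 1.** In (U) with masses $W_j\eta_j$,

$$\eta_{\mathrm{pa}(v)}p_v(1-p_v)n_v^2=\Big(\frac1{\eta_v}-\frac1{\eta_{\mathrm{pa}(v)}}\Big)\mu_v^2=\int_{\eta_v}^{\eta_{\mathrm{pa}(v)}}\frac{\mu_v^2}{\theta^2}\,d\theta .$$

The second claim follows from Lemma 1 at the root, with $K=1$, by taking expectations.

For the first claim, partition $T$ into maximal chains of equal order. For a chain with head $h$, let $Y_h=\sum_{j\in L_h}W_jy_j$. Let $G(\theta)$ be the integral over $(0,\theta)$ of the decreasing rearrangement of $Y_h$ given $x$. Every $v$ on the chain satisfies $\mu_v\le\mathbb E[Y_hz_v\mid x]\le G(\eta_v)$, and $G$ is non-decreasing. By Hardy's classical inequality, the chain contributes at most

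$$\int_0^1\big(G(\theta)/\theta\big)^2\,d\theta\le4\,\mathbb E[Y_h^2\mid x].$$

Heads of equal order have disjoint label sets, so $\sum_hY_h^2\le\sigma_1(\sum_jW_jy_j)^2$. ∎

**Proof of Theorem 3.** Let $X=\sum_{u\in\partial S^*}\chi_u$. Lemma 2(c) in (C) gives $X\le224k\sigma_kR^+$. The three sums on the right of (10) are bounded as follows:

- the first by $t+\sum_{v\in V^-}\Lambda_v+2kR^-$, using (9) and (12);
- the second by $\sum_{v\in V^+}\Lambda_v+X$, using (7) and (14);
- the third by $X+3t$, using Lemma 3 with $\theta=0$.

Add these bounds and take expectations. ∎

**Proof of Theorem 4.** Write $\sigma=\sigma_k$.

*Upper bounds.* By Proposition 1, $\sum_v\sqrt{2\mathcal V_v\rho_v}\le k\sqrt{12\sigma r}$. By (4), $\sum_j\tilde\eta_j\le4k$, so $\mathrm{err}(\tilde\eta)\le5k$. Theorem 3 then gives

$$\mathrm{err}(\tilde\eta)\le k\sqrt{12\sigma r}+\min\{5k,448k\sigma r\}\le\big(\sqrt{12}+\sqrt{2240}\big)k\sqrt{\sigma r},$$

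and so $\mathrm{err}(\tilde\eta)\le51\Phi$.

Theorem 2 gives $\mathrm{err}(\hat\eta)\le\min\{m,\;k\sqrt{12\sigma r}+2mr\}$. This is $O(\Phi+m\min\{1,r\})$, because $k\sqrt{\sigma r}\le k\sigma r\le mr$ when $\sigma r\ge1$, by (2).

*Lower bound for all decoders.* We use Le Cam's two-point argument with a single instance $x$. If two distributions are paired with the same node estimates, then on one of them the error is at least half of the $L_1$ distance between their marginals.

The tree $T_k$ has a rooted subtree in which each node has at most two children and each path from the root to a tip has exactly $\sigma-1$ branching nodes. To obtain it for $\sigma>1$, follow the nodes of order $\sigma$ down to the last one, and recurse on two of its children of order $\sigma-1$.

Below each of the $2^{\sigma-1}$ tips, fix a *block* of $\lfloor k/2\rfloor$ labels. Call the root and the two children of each branching node *switches*. They form a complete binary hierarchy with levels $1,\dots,\sigma$.

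For $0\le\varepsilon\le1/(2\sigma)$, put $\gamma_i=(1+\varepsilon)^i/2$. Let the label set be:

- empty, with probability $1-\gamma_1$;
- one uniformly random block, with probability $2\gamma_1-\gamma_\sigma$;
- for each $i=2,\dots,\sigma$, with probability $\gamma_i-\gamma_{i-1}$, the union of a uniformly random pair of blocks whose paths share exactly $i-1$ switches.

These probabilities sum to 1 and are non-negative, since $(1+\varepsilon)^{\sigma}\le2$. The distribution is $k$-sparse.

The expected number of switches of level $i$ with $z_v=1$ is $\gamma_i$. By symmetry, each of them has $\eta_v=((1+\varepsilon)/2)^i$. Thus $p_v=(1+\varepsilon)/2$ at every switch. At every other node with $\eta_{\mathrm{pa}(v)}>0$, the value $p_v$ is 0 or 1 and does not depend on $\varepsilon$.

Take the node estimates that are exact for $\varepsilon=0$. Since $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$, their regret under parameter $\varepsilon$ is at most $\varepsilon^2\sum_{i=1}^\sigma(1+\varepsilon)^{i-1}\le2\sigma\varepsilon^2$. The marginals of the two distributions are at distance

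$$\lfloor k/2\rfloor\,(\gamma_\sigma-1/2)\ge k\sigma\varepsilon/6.$$

For $\varepsilon=\min\{1,\sqrt{\sigma r}\}/(2\sigma)$, the regret is at most $r$ and half of the distance is at least $\Phi/24$.

*Remaining lower bounds.* Let $y=0$ surely, let the root return $\theta\le1-e^{-r}$, and let all other nodes return 1. Then $\rho=-\ln(1-\theta)\le r$ and $\mathrm{err}(\hat\eta)=m\theta$. Taking $\theta=1-e^{-r}$ completes part 2.

For part 3, take $\theta=\min\{k/m,1-e^{-r}\}$ in this example. As a second problem, draw a uniformly random set of $k$ labels with probability $m\theta/k$ and the empty set otherwise, and use exact classifiers. In both problems all label scores equal $\theta$, while the marginals are at distance $m\theta$. ∎

## C Proof of the result from Section 4.2

**Proof of Theorem 5.** Let $S^*$ and $\mathcal D$ refer to the weighted search. An insertion raises the load of $v$ by at most $W_v^{(k)}\hat\eta_v$, so the load never exceeds $4W_v^{(k)}\hat\eta_v$. Identity (5) on $S^*$, with $b=q$ and masses $w_u\hat\eta_u$, gives

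$$Y:=\sum_{u\in\partial S^*}w_u(\hat\eta_u-A_u)\le4\sum_{v\in V^+}W_v^{(k)}\eta_{\mathrm{pa}(v)}\delta_v .$$

For pairwise incomparable nodes $u\preceq v$, the numbers $w_u$ are weights of distinct labels, and at most $N_v$ of these nodes have $z_u=1$. Therefore $\sum_uw_uz_u\le W_v^{(k)}z_v+(N_v-k)_+$, and (11) becomes $\sum_uw_uA_u\le W_v^{(k)}\hat\eta_v+t(v)$. The proof of Lemma 3, with terms weighted by $w_u$ and with $W_v^{(k)}$ in place of $k$, now gives

$$\sum_{j\in\mathcal D}W_jA_j\le\sum_{u\in\partial S^*}w_u\chi_u+3t\le Y+3t .$$

By (9) and (10), the weighted error at $x$ is at most $8\sum_vW_v^{(k)}\eta_{\mathrm{pa}(v)}\delta_v+4t$. The upper bound follows from Jensen's inequality:

$$\mathbb E[\eta_{\mathrm{pa}(v)}\delta_v]=P_v\,\mathbb E[\delta_v\mid z_{\mathrm{pa}(v)}=1]\le P_v\sqrt{2\,\mathrm{reg}_v/\lambda}.$$

For the converse, form a block of the $\min\{k-1,|L_v|\}$ heaviest labels in $L_v$. Its weight is at least $W_v^{(k)}/2$. On an instance of probability $P$, let the whole block occur with probability $1/2$ in one distribution and $(1+\sqrt r)/2$ in the other. If $v$ is not the root, let one fixed label below a sibling of $v$ always occur on this instance. No other labels occur, and $y=0$ on the other instances.

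The two distributions differ only in $p_v$. On this instance take $q_v=1/2$, and let all other estimates be exact. Then $\mathrm{reg}_v\le r$ in both cases. The two marginals are at weighted distance at least $W_v^{(k)}P\sqrt r/4$, and any decoder errs by at least half of this on one of them. ∎

## D Proofs of the results from Section 4.3

**Proof of Proposition 2.** For $j\notin\mathcal D$ we have $(\eta_j-\tilde\eta_j)^2\le(\eta_j-A_j)^2+\hat\eta_j\chi_j$. For $j\in\mathcal D$ we have $\eta_j^2\le2(\eta_j-A_j)^2+2A_j\hat\eta_j$. Integrating Lemma 3 over $\theta\in(0,1)$ gives $\sum_{j\in\mathcal D}A_j\hat\eta_j\le\sum_{u\in\partial S^*}\hat\eta_u\chi_u+3t$. Hence

$$\sum_j(\eta_j-\tilde\eta_j)^2\le2\sum_j(\eta_j-A_j)^2+3\sum_{u\in\partial S^*}\hat\eta_u\chi_u+6t .$$

In (U), the first sum on the right is at most $t+\sum_j\eta'_j\eta_j\phi_j^2\le t+2kR^-$, by Lemma 2(b). The same lemma in (C) bounds the second sum by $8kR^+$. Taking expectations proves the claim for the logistic loss. For a general loss, use Lemma 2(a) and $\delta_v^2\le2\,\mathrm{reg}_v(x)/\lambda$ instead. ∎

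The next lemma uses the linearization of the F-measure, as in Parambath et al. (2014).

**Lemma 4.** *On a finite measure space, let $\eta$ take values in $[0,1]$, with $\pi=\int\eta>0$. Let $h^*$ maximize $F(h)=2\int\eta h/(\pi+\int h)$ over binary $h$, with value $F^*$. Suppose that functions $g$ and $e$ satisfy $\int(\eta-g+e)^2\le D$, and put*

$$\Delta=\sqrt{2D/\pi}+\frac2\pi\int|e|.$$

*Then $F(\mathbf 1[g>\tau])\ge F^*-\Delta$ for some $\tau\in[F^*/4,F^*/2]$.*

*Proof.* We may assume $\Delta\le F^*$. Let $\tau=F^*/2-\Delta/4$, $h=\mathbf 1[g>\tau]$ and $s=\int(h+h^*)$. If $F(h)<F^*-\Delta$, then

$$\int\eta h^*=\Big(\tau+\frac\Delta4\Big)\Big(\pi+\int h^*\Big),\qquad\int\eta h<\Big(\tau-\frac\Delta4\Big)\Big(\pi+\int h\Big).$$

We subtract, and use $(g-\tau)(h^*-h)\le0$ and $(h^*-h)^2\le h+h^*$:

$$\frac\Delta4(2\pi+s)<\int(\eta-\tau)(h^*-h)\le\int(\eta-g)(h^*-h)\le\sqrt{Ds}+\int|e| .$$

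This contradicts the definition of $\Delta$, since $2\pi+s\ge\max\{2\sqrt{2\pi s},\,2\pi\}$. ∎

**Proof of Theorem 6.** *Upper bounds.* For micro-averaging, apply Lemma 4 to the pairs $(x,j)$, with counting measure on the labels, $\pi=\bar k$, $g=\tilde\eta$, $e=0$ and $D=Q$. For macro-averaging, apply it to each label and use Cauchy–Schwarz. In the logistic $k$-sparse case, $\sqrt{2Q}\le7\sqrt{k\rho}$.

For the product rule, take $g_j=\hat\eta_j$ and $e_j=\chi_j$. By (15), $\sum_j\mathbb Ee_j\le2m\rho$. By (7),

$$(\eta_j-\hat\eta_j+\chi_j)^2\le(\eta_j-A_j)^2+A_j\hat\eta_j\hat\phi_j^2.$$

The masses $\eta_j$ in (U) and $A_j$ in (O) are 1-bounded, by sparsity and (8). By Lemma 2(b), we may therefore take $D=2k\rho$.

*Lower bound for all decoders.* Fix a block of $k$ labels that always occur together, and let no other labels occur. Put $\zeta=\bar k/(2k)$ and $\varepsilon=\frac13\min\{1,\sqrt{kr/\bar k}\}$. Let instances $x_1,x_2,x_3$ have probabilities $3\zeta/2$, $3\zeta/2$ and $\zeta$, and let $y=0$ elsewhere. The block occurs surely at $x_3$. At $(x_1,x_2)$ it occurs with probabilities $(\frac13+\varepsilon,\frac13-\varepsilon)$ in one distribution and $(\frac13-\varepsilon,\frac13+\varepsilon)$ in the other. Both distributions have $\bar k$ labels on average.

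Let the root return $1/3$ at $x_1$ and $x_2$, and let all other estimates be exact. Then $\rho\le3\zeta\cdot\frac92\varepsilon^2\le r$ in both cases, and the decoder produces the same scores.

Let $u_1(\tau)$ and $u_2(\tau)$ be the fractions of the block predicted at $x_1$ and $x_2$ with threshold $\tau$. Adding sure labels and removing impossible ones cannot decrease the F-measure, so

$$F_{\rm micro}\le\frac23\pm\frac{2\varepsilon(u_1-u_2)}{2+u_1+u_2},$$

with the sign given by the distribution. Both fractions are non-increasing in $\tau$ and lie in $[0,1]$, which implies $\sup_\tau(u_1-u_2)+\sup_\tau(u_2-u_1)\le1$. One of these suprema is thus at most $1/2$. For the corresponding distribution, every threshold gives $F_{\rm micro}\le\frac23+\frac25\varepsilon$. Predicting the block at $x_3$ and at the better of $x_1,x_2$ gives $\frac23+\frac23\varepsilon$. The regret is at least $\frac4{15}\varepsilon\ge\frac1{12}\min\{1,\sqrt{kr/\bar k}\}$.

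*Lower bound for the product rule.* On an instance of probability $2\bar k/k$, let the block occur with probability $1/2$. Let $y=0$ elsewhere. On a second instance, of probability $\theta=\min\{r,\bar k/m\}$, let the root return $1/2$ and all other nodes return 1. All remaining estimates are exact. The two probabilities sum to at most 1 because $\bar k\le k/3$, and $\rho=\theta\ln2\le r$.

All nonzero scores equal $1/2$, so no threshold achieves more than $2\bar k/(3\bar k+m\theta)$. The value $2/3$ is attainable, and therefore the regret is at least $m\theta/(6\bar k)$. ∎
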